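\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{Prox}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Linear Convergence for the Nonconvex Proximal Incremental Aggregated Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal incremental aggregated gradient (PIAG) method uses delayed gradients to minimize a sum of smooth nonconvex functions plus a closed convex function. Peng, Zhang and Zhang proved that, under an error bound condition and for small stepsizes, its objective values and iterates converge R-linearly. We give a short proof of this theorem by showing that the tail sum of the squared step lengths contracts. No Lyapunov function and no lemma on delayed recursions is needed. The proof covers every stepsize below $2/((2\tau+1)L)$, where $\tau$ bounds the delays and $L$ is the sum of the Lipschitz constants of the component gradients.
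\end{abstract}

\section{Introduction}
Many tasks in learning and distributed computation take the form
\begin{equation}\label{model}
\min_{x\in\mathbb{R}^d}F(x):=f(x)+h(x),\qquad f:=\sum_{i=1}^N f_i,
\end{equation}
with smooth, possibly nonconvex $f_i$ and a convex, possibly nonsmooth $h$. When $N$ is large, it is expensive to refresh every component gradient at every iteration. The proximal incremental aggregated gradient (PIAG) method reuses old ones. Given a stepsize $\alpha>0$ and delays $\tau_k^i\in\{0,\dots,\tau\}$, it computes
\begin{equation}\label{piag}
g_k=\sum_{i=1}^N\nabla f_i(x_{k-\tau_k^i}),\qquad
x_{k+1}=\prox_{\alpha h}(x_k-\alpha g_k),\qquad k\ge0.
\end{equation}
For $\tau=0$ this is forward-backward splitting. For $\tau>0$ the values $F(x_k)$ need not decrease, which is the main obstacle in the analysis.

In the convex setting, linear rates are usually obtained with one of two devices. The first is a separate lemma on delayed recursions \cite{AFJ,VGO,FJ}. The second is a Lyapunov function that adds suitably weighted past steps to $F(x_k)$. It is used by Sun et al.\ \cite{SSLL}, and in the recent short analysis of the smooth case by Zhu, Heath and Mitra \cite{ZHM}.

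In the nonconvex setting, a standard hypothesis is the error bound of Luo and Tseng \cite{LT}. Tseng and Yun \cite{TY} used it for incrementally updated gradient methods, and Cannelli et al.\ \cite{CFSK} used it for asynchronous optimization over graphs. For nonconvex PIAG, \cite{SSLL} proves convergence on semialgebraic problems, and \cite{WMFJ} obtains a linear rate under the proximal Polyak--{\L}ojasiewicz condition through another lemma on delayed recursions. The work closest to ours is that of Peng, Zhang and Zhang \cite{PZZ}. They proved that, under the error bound, PIAG with a sufficiently small stepsize converges R-linearly to a stationary point, both in values and in iterates. Their proof passes through eight lemmas, including two on delayed recursions.

\paragraph{Main contribution.}
We reprove Theorems 1 and 2 of \cite{PZZ} with neither device, by working with the tail sum
\[
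T_k=\sum_{j\ge k}\|x_{j+1}-x_j\|^2 .
\]
Once the descent inequality is summed, the delay is only a shift of index. With $F^*$ the limit of $F(x_k)$, descent and the error bound give, respectively,
\[
\Big(\frac1\alpha-\frac L2\Big)T_k-\tau L\,T_{k-\tau-1}\ \le\ F(x_k)-F^*\ \le\ C\,(T_{k-\tau-1}-T_k).
\]
So $T_k$ contracts as soon as $1/\alpha-L/2>\tau L$, whatever the size of $C$, and both theorems follow. There are no weights to design and no constants to balance. We also need no study of accumulation points, no difference-of-convex splitting, and no transfer of the error bound between stepsizes. The stepsize range contains that of \cite{PZZ} and does not depend on the error bound constant.

The individual estimates are known, and we include their proofs. The one-step inequality in Lemma~\ref{descent} and the stepsize range appear in \cite{SSLL}; see also \cite{TY}. Estimates like those of Lemma~\ref{static} underlie \cite[Section 4]{LP} and \cite{DL,ASSS}. The use of nearest stationary points goes back to \cite{LT}. Tail sums occur in rate proofs for methods without delays \cite{AB,Z}, and the final rearrangement is the hole-filling trick of elliptic regularity theory \cite{W}. Our contribution is the observation that, for PIAG, these estimates close directly on $T_k$.

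Section 2 states the assumptions, Section 3 contains the whole proof, and Section 4 concludes.

\section{Notations \& Assumptions}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\partial h$ for the convex subdifferential. For $t>0$, let
\[
\prox_{th}(y)=\arg\min_x\Big\{h(x)+\frac1{2t}\|x-y\|^2\Big\}.
\]
The stationary set of (\ref{model}) is $\mathcal X=\{x:0\in\nabla f(x)+\partial h(x)\}$, and $\dist(x,\emptyset)=+\infty$. A sequence converges R-linearly if its distance to its limit is $O(\theta^k)$ for some $\theta\in(0,1)$. The starting point $x_0\in\mathbb{R}^d$ is arbitrary, and $x_k=x_0$ for $k<0$.

Our assumptions are the following.
\begin{enumerate}
\item[A0.] $\inf F>-\infty$.
\item[A1.] Each $\nabla f_i$ is $L_i$-Lipschitz on $\mathbb{R}^d$, and $L:=\sum_{i=1}^NL_i>0$.
\item[A2.] $h:\mathbb{R}^d\to(-\infty,+\infty]$ is proper, closed and convex.
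\item[A3.] There is an integer $\tau\ge0$ with $\tau_k^i\in\{0,\dots,\tau\}$ for all $i$ and $k$.
\item[A4.] (\textbf{Proximal error bound}) Let $r(x)=\|\prox_{h/L}(x-\nabla f(x)/L)-x\|$. For each $\zeta\ge\inf F$ there are $\epsilon,c_0>0$ such that
\[
F(x)\le\zeta\ \text{ and }\ r(x)<\epsilon\quad\Longrightarrow\quad\dist(x,\mathcal X)\le c_0\,r(x).
\]
\item[A5.] There is $\delta>0$ such that $F(x)=F(y)$ for all $x,y\in\mathcal X$ with $\|x-y\|<\delta$.
\end{enumerate}
These are the assumptions of \cite{PZZ}, except that A1 omits the splitting of $f_i$ and A2 omits the subdifferentiability of $h$ on its domain. As in \cite{PZZ}, the iterates are not assumed to be bounded.

We use only two textbook facts \cite{B}. First, A1 implies
\begin{equation}\label{smooth}
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2\qquad\text{for all }x,y.
\end{equation}
Second, under A2 the map $\prox_{th}$ is well defined and $1$-Lipschitz, and
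\begin{equation}\label{proxchar}
x=\prox_{th}(y)\iff (y-x)/t\in\partial h(x).
\end{equation}
In particular, $\mathcal X$ is the zero set of the continuous function $r$, so it is closed.

Finally, for every integer $k$ put
\[
s_k=\|x_{k+1}-x_k\|,\qquad T_k=\sum_{j=k}^\infty s_j^2 .
\]
Note that $s_k=0$ for $k<0$.

\section{Convergence Analysis}
The iteration (\ref{piag}) enters the proof through two relations, valid for $k\ge0$. By (\ref{proxchar}),
\begin{equation}\label{opt}
u_{k+1}:=\frac{x_k-x_{k+1}}{\alpha}-g_k\in\partial h(x_{k+1}),
\end{equation}
so $F(x_{k+1})$ is finite. By A1, A3 and the triangle inequality,
\begin{equation}\label{delay}
\|\nabla f(x_n)-g_k\|\le\sum_{i=1}^NL_i\|x_n-x_{k-\tau_k^i}\|\le L\sum_{j=k-\tau}^{n-1}s_j\qquad(n\ge k).
\end{equation}
We begin with the descent inequality in summed form.

\begin{lemma}\label{descent}
Under A1--A3, for all $n\ge k\ge1$,
\begin{equation}\label{sum}
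F(x_{n+1})+\Big(\frac1\alpha-\frac L2\Big)\sum_{j=k}^ns_j^2\le F(x_k)+\tau L\sum_{j=k-\tau}^ns_j^2 .
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{opt}), $h(x_{j+1})-h(x_j)\le\langle u_{j+1},x_{j+1}-x_j\rangle$. Adding the upper bound on $f(x_{j+1})-f(x_j)$ from (\ref{smooth}) and then using (\ref{delay}), we get
\[
F(x_{j+1})-F(x_j)+\Big(\frac1\alpha-\frac L2\Big)s_j^2
\le\langle\nabla f(x_j)-g_j,x_{j+1}-x_j\rangle
\le L\sum_{i=1}^\tau s_js_{j-i}.
\]
Sum over $j=k,\dots,n$. For each $i\in\{1,\dots,\tau\}$, the Cauchy--Schwarz inequality gives $\sum_{j=k}^ns_js_{j-i}\le\sum_{j=k-\tau}^ns_j^2$, and (\ref{sum}) follows.
\end{proof}

The second lemma does not involve the algorithm. It shows that a subgradient controls both the residual in A4 and the gap to a stationary value.

\begin{lemma}\label{static}
Under A1--A2, let $v\in\nabla f(x)+\partial h(x)$. Then
\begin{enumerate}
\item[(i)] $r(x)\le\|v\|/L$;
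\item[(ii)] $|F(x)-F(z)|\le\|v\|\,\|x-z\|+\frac L2\|x-z\|^2$ for every $z\in\mathcal X$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{proxchar}), $x=\prox_{h/L}(x-\nabla f(x)/L+v/L)$. Since $\prox_{h/L}$ is $1$-Lipschitz, (i) follows. Next, (\ref{smooth}) and the subgradient inequality for $h$ give
\[
F(z)\ge F(x)+\langle v,z-x\rangle-\frac L2\|z-x\|^2 .
\]
As $0\in\nabla f(z)+\partial h(z)$, they also give $F(x)\ge F(z)-\frac L2\|x-z\|^2$. This proves (ii).
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Assume A0--A5, and let $\{x_k\}$ be generated by PIAG with
\begin{equation}\label{step}
0<\alpha<\frac{2}{(2\tau+1)L}.
\end{equation}
Then
\begin{enumerate}
\item[(i)] $\dist(x_k,\mathcal X)\to0$;
\item[(ii)] $F(x_k)$ converges R-linearly to a number $F^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Condition (\ref{step}) says that $\gamma:=1/\alpha-L/2-\tau L>0$. Lemma~\ref{descent} with $k=1$ gives
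\[
F(x_{n+1})+\gamma\sum_{j=1}^ns_j^2\le\zeta:=F(x_1)+\tau Ls_0^2\qquad(n\ge1).
\]
Hence $F(x_k)\le\zeta$ for all $k\ge1$. By A0, the sums $T_k$ are finite, so they tend to $0$.

For $k\ge1$ let $v_k=\nabla f(x_k)+u_k\in\nabla f(x_k)+\partial h(x_k)$. By (\ref{opt}), (\ref{delay}) and the Cauchy--Schwarz inequality, with $M:=1/\alpha+L\sqrt{\tau+1}$,
\begin{equation}\label{vk}
\|v_k\|\le\frac{s_{k-1}}\alpha+L\sum_{j=k-\tau-1}^{k-1}s_j\le M\sqrt{T_{k-\tau-1}-T_k}\ \longrightarrow\ 0 .
\end{equation}
By Lemma~\ref{static}(i), $r(x_k)\le\|v_k\|/L\to0$. Thus A4 at level $\zeta$ applies for all large $k$, and
\begin{equation}\label{eb}
\dist(x_k,\mathcal X)\le\frac{c_0}L\|v_k\|\ \longrightarrow\ 0 .
\end{equation}

(ii) The closed set $\mathcal X$ is nonempty by (\ref{eb}). Let $z_k$ be a point of $\mathcal X$ nearest to $x_k$. Since $\|x_k-z_k\|\to0$ and $s_k\to0$, we have $\|z_{k+1}-z_k\|\to0$. By A5, $F(z_k)$ is eventually equal to a constant $F^*$. Lemma~\ref{static}(ii), (\ref{eb}) and (\ref{vk}) then give, for all large $k$,
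\begin{equation}\label{gap}
|F(x_k)-F^*|\le C\,(T_{k-\tau-1}-T_k),\qquad C:=\Big(c_0+\frac{c_0^2}2\Big)\frac{M^2}L .
\end{equation}
In particular $F(x_k)\to F^*$. Now let $n\to\infty$ in (\ref{sum}), and use (\ref{gap}) and $T_{k-\tau}\le T_{k-\tau-1}$:
\[
\Big(\frac1\alpha-\frac L2\Big)T_k\le F(x_k)-F^*+\tau L\,T_{k-\tau}\le(C+\tau L)\,T_{k-\tau-1}-C\,T_k .
\]
Therefore, for all large $k$,
\begin{equation}\label{contract}
T_k\le q\,T_{k-\tau-1},\qquad q:=\frac{C+\tau L}{C+\tau L+\gamma}\in(0,1).
\end{equation}
Iterating (\ref{contract}) gives $T_k=O(\rho^k)$ with $\rho:=q^{1/(\tau+1)}<1$. By (\ref{gap}), $|F(x_k)-F^*|=O(\rho^k)$.
\end{proof}

The same bound on $T_k$ settles the convergence of the iterates.

\begin{theorem}\label{iterates}
Under the hypotheses of Theorem~\ref{main},
\begin{enumerate}
\item[(i)] $\sum_{k=0}^\infty\|x_{k+1}-x_k\|<+\infty$;
\item[(ii)] $\{x_k\}$ converges R-linearly to a point $x^*\in\mathcal X$ with $F(x^*)=F^*$.
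\end{enumerate}
\end{theorem}
\begin{proof}
We have $s_k\le\sqrt{T_k}=O(\rho^{k/2})$, which proves (i). Hence $x_k$ has a limit $x^*$, and
\[
\|x_k-x^*\|\le\sum_{j\ge k}s_j=O(\rho^{k/2}).
\]
The points $z_k\in\mathcal X$ also tend to $x^*$. So $x^*\in\mathcal X$ because $\mathcal X$ is closed, and $F(x^*)=F^*$ by A5.
\end{proof}

\begin{remark}
The explicit threshold in the proof of \cite[Theorem 1]{PZZ} depends on $c_0$ and is at most
\[
\min\Big\{\frac1{(\tau+2)L},\ \frac2{(\tau+1)^2L}\Big\}.
\]
Every stepsize admitted there therefore satisfies (\ref{step}). Moreover, for fixed $c_0$, $L$ and $\tau$, our $1-\rho$ is of order $\alpha$ as $\alpha\to0$, while the factor $(1+\alpha^2L^2/c_0^2)^{-1}$ used in that proof is $1-O(\alpha^2)$.
\end{remark}

\begin{remark}
The bound in (\ref{step}) is sharp for $\tau=0$, and it cannot be doubled for any $\tau$. Following \cite[Example 1]{WMFJ}, take $N=d=1$, $f(x)=Lx^2/2$, $h=0$ and $\tau_k^1=k\bmod(\tau+1)$. Then A0--A5 hold, $\mathcal X=\{0\}$, and $x_{m(\tau+1)}=(1-\alpha L(\tau+1))^mx_0$. For $x_0\ne0$ this does not tend to $0$ once $\alpha\ge2/((\tau+1)L)$.
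\end{remark}

\section{Conclusion}
The linear convergence of nonconvex PIAG follows from two bounds on $F(x_k)-F^*$ in terms of the tail sums $T_k$. Summed descent gives the lower bound, and the error bound condition gives the upper one. Comparing them shows that $T_k$ decays geometrically, which yields the rates for the values and the iterates together, for every stepsize below $2/((2\tau+1)L)$. We have not tried to optimize the dependence of the factor $q$ on $\tau$ and $c_0$.

\begin{thebibliography}{99}
\small
\bibitem{ASSS} F.~Atenas, C.~Sagastiz\'abal, P.~J.~S.~Silva and M.~Solodov. A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods. \emph{SIAM J. Optim.} 33 (2023), 89--115.

\bibitem{AB} H.~Attouch and J.~Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116 (2009), 5--16.

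\bibitem{AFJ} A.~Aytekin, H.~R.~Feyzmahdavian and M.~Johansson. Analysis and implementation of an asynchronous optimization algorithm for the parameter server. arXiv:1610.05507, 2016.

\bibitem{B} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, Philadelphia, 2017.

\bibitem{CFSK} L.~Cannelli, F.~Facchinei, G.~Scutari and V.~Kungurtsev. Asynchronous optimization over graphs: linear convergence under error bound conditions. arXiv:2010.09057, 2020.

\bibitem{DL} D.~Drusvyatskiy and A.~S.~Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. \emph{Math. Oper. Res.} 43 (2018), 919--948.

\bibitem{FJ} H.~R.~Feyzmahdavian and M.~Johansson. Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees. arXiv:2109.04522, 2021.

\bibitem{LP} G.~Li and T.~K.~Pong. Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods. \emph{Found. Comput. Math.} 18 (2018), 1199--1232.

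\bibitem{LT} Z.-Q.~Luo and P.~Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Ann. Oper. Res.} 46 (1993), 157--178.

\bibitem{PZZ} W.~Peng, H.~Zhang and X.~Zhang. Nonconvex proximal incremental aggregated gradient method with linear convergence. arXiv:1804.02571, 2018.

\bibitem{SSLL} T.~Sun, Y.~Sun, D.~Li and Q.~Liao. General proximal incremental aggregated gradient algorithms: better and novel results under general scheme. \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1910.05093.

\bibitem{TY} P.~Tseng and S.~Yun. Incrementally updated gradient methods for constrained and regularized optimization. \emph{J. Optim. Theory Appl.} 160 (2014), 832--853.

\bibitem{VGO} N.~D.~Vanli, M.~G\"urb\"uzbalaban and A.~Ozdaglar. A stronger convergence result on the proximal incremental aggregated gradient method. arXiv:1611.08022, 2016.

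\bibitem{W} K.-O.~Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.} 5 (1971), 299--308.

\bibitem{WMFJ} X.~Wu, S.~Magn\'usson, H.~R.~Feyzmahdavian and M.~Johansson. Delay-adaptive step-sizes for asynchronous learning. arXiv:2202.08550, 2022.

\bibitem{Z} H.~Zhang. New analysis of linear convergence of gradient-type methods via unifying error bound conditions. arXiv:1606.00269, 2016.

\bibitem{ZHM} F.~Zhu, R.~W.~Heath Jr.\ and A.~Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.
\end{thebibliography}

\end{document}
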